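# Parity Data and Asymptotic Projective Planes in Birkhoff Mixture Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Give every even permutation in $S_n$ count $a$ and every odd permutation count $b$, where $a\ne b$ are fixed positive integers. We study the maximum likelihood fit in the closed Birkhoff mixture model with $r$ components, $2\le r\le n/30$, as $n\to\infty$. Its log-likelihood exceeds that of the uniform distribution by $\exp(n-\frac32\sqrt n+O(n^{2/5}))$. Every global maximizer has a component whose rescaled matrix is close in mean square to a zero-one matrix satisfying the projective-plane axioms for almost all pairs of points and lines. There are at least $(n!)^{2-o(1)}$ global maximizers. The underlying extremal result determines the maximum of $\det(T)^2/\operatorname{per}(T\circ T)$ over nonnegative matrices to the same accuracy, with stability. We do not show that an exact projective plane is optimal or that the maximizers are isolated.

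## 1 The model and the results

For an $n\times n$ matrix $T$, write $w_T(\sigma)=\prod_iT_{i,\sigma(i)}$. When $T\ge0$ we call $w_T$ a *product function*. The closed Birkhoff model $\mathcal B_n$ consists of the distributions $p_T=w_T/\operatorname{per}(T)$ with $T\ge0$ and $\operatorname{per}(T)>0$. Let $\mathcal M_{n,r}$ be the set of mixtures of $r$ points of $\mathcal B_n$.

By the Sinkhorn–Knopp theorem [2], each nonzero product function is $Cw_P$ with $C>0$ and $P$ doubly stochastic. So $\mathcal B_n$ is compact, and it is the closure of the model with positive matrices. Call $U\ge0$ *balanced* if its entrywise square $U\circ U$ is doubly stochastic. Applying the same theorem to $w_T^2$ shows that every point of $\mathcal B_n$ is $p_U$ for a balanced $U$.

Fix distinct positive integers $a,b$, and put

$$\ell(p)=a\sum_{\sigma\text{ even}}\log p_\sigma+b\sum_{\sigma\text{ odd}}\log p_\sigma,\qquad G_{n,r}=\max_{p\in\mathcal M_{n,r}}\ell(p)-\ell(\text{uniform}).$$

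Ferudun [1, Theorem 5.2] proved that $\ell$ has at least three global maximizers on $\mathcal M_{n,2}$ for every $n\ge4$. His symmetry argument does not describe them. We ask what they look like and how well they fit.

A sequence of $n\times n$ zero-one matrices $A$ is an *asymptotic plane* if

- all but $o(n)$ rows and columns contain $(1+o(1))\sqrt n$ ones, and
- all but $o(n^2)$ pairs of rows, and of columns, share a one in exactly one position.

A sequence of balanced matrices $U$ is *plane-like* if $\|n^{1/4}U-A\|^2=o(n^{3/2})$ for some asymptotic plane $A$. Matrix norms are Frobenius norms, so $\|n^{1/4}U\|^2=n^{3/2}$.

**Theorem 1.1.** *Fix $a\ne b$, and let $n\to\infty$ with $2\le r\le n/30$.*

*(i) $G_{n,r}=\exp\big(n-\frac32\sqrt n+O(n^{2/5})\big)$.*

*(ii) For any choice of global maximizers in $\mathcal M_{n,r}$ and of their decompositions into $r$ components, one component has weight $n^{-3n/4}e^{O(n)}$ and equals $p_U$ with $U$ plane-like.*

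*(iii) At least $(n!)^{2-o(1)}$ distinct distributions are global maximizers.*

The geometry enters through the quantities

$$\rho(T)=\frac{\det(T)^2}{\operatorname{per}(T\circ T)},\qquad \Lambda_n=\max\{\rho(T):T\ge0,\ \operatorname{per}(T)>0\}.$$

The ratio $\rho(T)$ is the squared inner product of the sign character with the unit vector in the direction of $w_T$. It depends only on $p_T$.

**Theorem 1.2.** *We have*

$$n-\tfrac32\sqrt n-O(n^{2/5})\le\log\Lambda_n\le n-\tfrac32\sqrt n+O(\log n).$$

*Every sequence of balanced matrices with $\log\rho(U)\ge n-(\frac32+o(1))\sqrt n$ is plane-like.*

Designs have long appeared in extremal problems for the numerator and denominator of $\rho$ separately. Ryser [3] showed that they maximize determinants of zero-one matrices with a prescribed number of ones, and [4] studies the sparse case. For their permanents see [5, 6]. In those problems the density is given. Here arbitrary nonnegative entries compete, and the optimization selects both the zero-one structure and the row sum $\sqrt n$. The weaker bound $\Lambda_n\le e^n$ is immediate from the inequalities of Hadamard and van der Waerden. We know of no earlier result on the second term or on these maximizers.

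Section 2 proves Theorem 1.2. Sections 3 and 4 control cancellation between components and the nonlinearity of the logarithm. Theorem 1.1 is proved in Sections 5 and 6. Section 7 shows that some restriction on $r$ is necessary. Implied constants may depend on $a,b$, and $n$ is assumed large.

## 2 A determinant–permanent extremal problem

For $B\ge0$ and doubly stochastic $X$, put $\mathcal E_B(X)=\sum X_{ij}\log(B_{ij}/X_{ij})$. Gurvits and Samorodnitsky [8, Theorem 1.2], building on Schrijver [7], prove that

$$\log\operatorname{per}(B)\ge\mathcal E_B(X)+\sum(1-X_{ij})\log(1-X_{ij}).$$

Since $(1-x)\log(1-x)\ge-x+x^2/2$, this gives

$$\log\operatorname{per}(B)\ge\mathcal E_B(X)-n+\tfrac12\|X\|^2,\qquad \operatorname{per}(X)\ge e^{-n+\|X\|^2/2}.\tag{1}$$

Throughout, $\phi(x)=x-1-\log x\ge0$, and $J$ is the all-ones matrix.

**Lemma 2.1.** *If $A$ is the incidence matrix of a projective plane of order $q$, and $v=q^2+q+1$, then $\log\rho(A)\ge v-\frac32q-O(\sqrt q)$.*

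*Proof.* From $AA^{\mathsf T}=A^{\mathsf T}A=qI+J$ we get $\det(A)^2=(q+1)^2q^{v-1}$. The positive square root of $qI+J$ is

$$R=(q+1)\big(sI+(1-s)J/v\big),\qquad s=\frac{\sqrt q}{q+1}.$$

We bound the permanent in the classical way, using the Marcus–Newman inequality [5]

$$\operatorname{per}(BC)^2\le\operatorname{per}(BB^{\mathsf T})\operatorname{per}(C^{\mathsf T}C).$$

A singular value decomposition gives $A=BC$ with $BB^{\mathsf T}=C^{\mathsf T}C=R$. Therefore

$$\frac{\operatorname{per}(A)}{(q+1)^v}\le\frac{\operatorname{per}(R)}{(q+1)^v}=\frac{v!}{v^v}(1-s)^v\sum_{k=0}^v\frac1{k!}\Big(\frac{vs}{1-s}\Big)^k\le\frac{v!}{v^v}e^{vs^2/2+O(vs^3)}.$$

The last expression is $\exp(-v+q/2+O(\sqrt q))$. Now use $A\circ A=A$ and $v\log(1+1/q)=q+O(1)$. ∎

*Proof of Theorem 1.2.* Block diagonal matrices show that $d(n)=n-\log\Lambda_n$ is subadditive. For large $x$, the interval $[x-x^{0.525},x]$ contains a prime [9]. So there is a plane with $v\le n$ points and $n-v=O(n^{0.7625})$. Lemma 2.1 gives

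$$d(n)\le\tfrac32\sqrt n+O(n^{1/4})+d(n-v).$$

By induction $d(n)=O(\sqrt n)$. Substituting this bound for the last term proves the lower estimate.

For the upper estimate, let $U$ be balanced and nonsingular. Let $\mu_1\ge\dots\ge\mu_n$ be the eigenvalues of $UU^{\mathsf T}$. They sum to $n$. Put

$$D=-\log\det(U)^2=\sum_i\phi(\mu_i),\qquad F=\sum_{i,j}U_{ij}^4,\qquad W=\sum_{i\ne i',\,j\ne j'}U_{ij}U_{ij'}U_{i'j}U_{i'j'}.$$

By (1), $\log\rho(U)\le n-D-F/2$. We may therefore assume $D+F/2\le2\sqrt n$.

Hölder's inequality gives $n^3\le F(\sum U_{ij})^2$. Testing $U$ on the all-ones vector then gives

$$\mu_1\ge\Big(\frac1n\sum U_{ij}\Big)^2\ge\frac nF\ge\frac{\sqrt n}4.\tag{2}$$

Also $\mu_1\le D+O(\log n)$, because $\phi(\mu_1)\le D$.

Expanding the trace gives $\sum\mu_i^2=2n-F+W$. The function

$$\frac{\phi(x)}{(x-1)^2}=\int_0^1\frac{1-t}{(1+t(x-1))^2}\,dt$$

is decreasing. Hence

$$n-F+W=\sum_i(\mu_i-1)^2\le D\,\frac{(\mu_1-1)^2}{\phi(\mu_1)}\le D^2+O(\sqrt n\log n).\tag{3}$$

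Nonnegativity of $U$ gives $W\ge0$, so $D\ge\sqrt n-O(\log n)$. By (2), $F\ge n/D-O(\log n)$. Consequently

$$D+\frac F2\ge\frac D2+\frac12\Big(D+\frac nD\Big)-O(\log n)\ge\frac D2+\sqrt n-O(\log n).$$

This proves the upper estimate.

Now suppose $\log\rho(U)\ge n-(\frac32+o(1))\sqrt n$. The last display, together with (2) and (3), forces

$$D\sim F\sim\sqrt n,\qquad W=o(n),\qquad\sum U_{ij}\sim n^{5/4}.\tag{4}$$

Put $X=n^{1/4}U$. Each of $\sum X_{ij}$, $\sum X_{ij}^2$ and $\sum X_{ij}^4$ is $(1+o(1))n^{3/2}$. Let $A_{ij}=1$ if $X_{ij}\ge\frac12$, and $A_{ij}=0$ otherwise. For $x=X_{ij}$,

$$(x-A_{ij})^2\le x(x-1)^2(x+2)=x^4-3x^2+2x.$$

Summing gives $\|X-A\|^2=o(n^{3/2})$. Every row and column of $X$ has squared length $\sqrt n$. So all but $o(n)$ rows and columns of $A$ contain $(1+o(1))\sqrt n$ ones.

Let $c_{ii'}$ count the common ones of rows $i\ne i'$. Counting by columns gives $\sum c_{ii'}\ge(1-o(1))n^2$. Since $A\le2X$,

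$$\sum c_{ii'}(c_{ii'}-1)\le16nW=o(n^2).$$

The inequality $\mathbf 1_{c=1}\ge c-c(c-1)$ shows that all but $o(n^2)$ pairs have $c_{ii'}=1$. The same argument applies to columns. ∎

## 3 Components that correlate with parity

The logarithm will be compared with a truncated linear function. For $w\ge0$ on $S_n$, define

$$S(w)=\sum_\sigma\operatorname{sgn}(\sigma)\min(w(\sigma),2),\qquad\Phi(w)=\sum_\sigma\min(w(\sigma),w(\sigma)^2).$$

If $w=w_T\le1$, these are $\det(T)$ and $\operatorname{per}(T\circ T)$.

**Lemma 3.1.** *Let $w$ be a nonzero product function and $1\le\beta\le2-n^{-2}$. Write $w^\beta=Cw_Q$ with $Q$ doubly stochastic. Then*

$$\frac{S(w)^2}{4n^2}\le C\le e^{n-\|Q\|^2/2}\sum_\sigma w(\sigma)^\beta.$$

*Proof.* The second inequality is (1). For the first, put $\theta=\beta/2$ and $z=\theta+it$. Mellin inversion gives

$$\min(x,2)=\frac1{2\pi}\int_{\mathbb R}\frac{2^{1-z}x^z}{z(1-z)}\,dt\qquad(x\ge0),$$

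with $0^z=0$. The rows of $(Q_{ij}^{z/\beta})$ have unit length, so Hadamard's inequality gives

$$\Big|\sum_\sigma\operatorname{sgn}(\sigma)w(\sigma)^z\Big|=\big|C^{z/\beta}\det(Q_{ij}^{z/\beta})\big|\le\sqrt C.$$

By Cauchy–Schwarz, $\int|z(1-z)|^{-1}dt\le\pi/\sqrt{\theta(1-\theta)}\le2\pi n$. ∎

A mixture can be almost uniform while its components are not. The next lemma shows that a component correlated with parity cannot be hidden in this way. It uses a version of the $2\times2$ determinants in [1, Lemma 5.1].

**Lemma 3.2.** *Let $f>0$ be a sum of $r$ product functions, with $2\le r\le n/30$ and $E=\sum_\sigma\phi(f(\sigma))\le(n!)^{0.55}$. Put*

$$H(\sigma)=\max\{|f(\tau)-1|:\tau\text{ differs from }\sigma\text{ in at most six rows}\}.$$

*Every summand $w$ with $|S(w)|>1$ satisfies $w\le6n^4H$. Moreover, $\Phi(6n^4H)\le n^{O(1)}E$.*

*Proof.* The last assertion follows from $\min(|h|,h^2)\le4\phi(1+h)$, since each $\tau$ occurs in at most $n^{12}$ of the maxima.

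Fix $\sigma$ with $w(\sigma)>0$, and put $\eta=n^{-2}$. For a cycle $\alpha$ of length two or three, let $x_\alpha=w(\sigma\alpha)/w(\sigma)$. Call $\alpha$ *active* if $|x_\alpha-1|\ge\eta$. We first show that there are $2r-1$ disjoint active cycles.

Otherwise, a maximal disjoint family covers fewer than $6r$ rows, and the remaining set $I$ supports no active cycle. Rename columns so that $\sigma$ is the identity, and fix $o\in I$. After row and column rescaling, $w$ is a constant multiple of $w_T$ with $T_{ii}=T_{oi}=1$ for $i\in I$. Inactivity of the two-cycles and three-cycles through $o$ gives $|T_{ij}-1|\le3\eta$ on $I\times I$.

Classify permutations by the entries they use outside $I\times I$. There are at most $n^{12r}\le n^{0.4n}$ classes. On each class $w=cw_B$, where $B$ has order $s\ge0.6n$ and all its entries are within $3\eta$ of $1$. In particular $w_B=1+O(1/n)$.

If $w>2$ somewhere, then $f\ge3/2$ on a whole class of $s!\ge(n!)^{0.6-o(1)}$ permutations. This contradicts the bound on $E$. So $w\le2$, and $c\le3$ on every class. Subtract the first row of $B$ from the others and apply Hadamard's inequality:

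$$|\det(B)|\le2\sqrt n\,(6\eta\sqrt n)^{s-1}\le n^{-s}.$$

Thus $|S(w)|\le3n^{-0.2n}<1$, again a contradiction.

We can therefore choose $r$ disjoint active cycles for which $x_\alpha-1$ has the same sign. For two of them, put

$$\Delta(g)=g(\sigma)g(\sigma\alpha\alpha')-g(\sigma\alpha)g(\sigma\alpha').$$

We claim that some pair has $\Delta(g)\ge0$ for $g=f-w$. By taking limits, we may assume that the $r-1$ summands $g_k$ of $g$ are positive. Choose $k$ with probability $g_k(\sigma)/g(\sigma)$, and set $\xi_\alpha=g_k(\sigma\alpha)/g_k(\sigma)$. The cycles are disjoint, so

$$\operatorname{Cov}(\xi_\alpha,\xi_{\alpha'})=\Delta(g)/g(\sigma)^2.$$

The centered variables lie in a space of dimension $r-2$. Such a space contains at most $r-1$ vectors with pairwise negative inner products. This proves the claim.

For the same pair,

$$\Delta(1-w)=-w(\sigma)(1-x_\alpha)(1-x_{\alpha'})\le-\eta^2w(\sigma).$$

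Suppose $H(\sigma)<1$. At the four permutations involved, $0\le g,w\le2$ and $|g-(1-w)|\le H(\sigma)$. Hence

$$0\le\Delta(g)\le\Delta(1-w)+6H(\sigma),$$

which gives $w(\sigma)\le6n^4H(\sigma)$. If instead $H(\sigma)\ge1$, then $w(\sigma)\le f(\sigma)\le2H(\sigma)$. ∎

## 4 Exclusion of large values

To apply Theorem 1.2 we must remove the truncation from $S$ and $\Phi$. The difficulty is that the values of a product function can have large gaps. We first pass to a set of permutations on which intermediate values are plentiful. The switching argument is adapted from the canonical paths of Jerrum and Sinclair [10].

**Lemma 4.1.** *Let $w$ be a product function with $1<\max w\le n^n$. There is a product function $v$, obtained by setting some values of $w$ to zero, such that $|S(w)|\le1+e^{o(n)}|S(v)|$ and*

$$\min(Z_-(\beta),Z_+(\beta))\le e^{o(n)}\Phi(w)\qquad(1\le\beta\le2).$$

*Here $Z_-(\beta)=\sum_{v(\sigma)\le1}v(\sigma)^\beta$ and $Z_+(\beta)=\sum_{v(\sigma)>1}v(\sigma)^\beta$.*

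*Proof.* Duality for the assignment problem gives $w=Mw_T$ with $M=\max w$ and $0\le T_{ij}\le1$. View permutations of positive weight as perfect matchings of the support graph of $T$.

*Small entries.* Call an edge small if $T_{ij}<\exp(-n^{1/3})$. A matching with more than $3n^{2/3}\log n$ small edges has weight at most $n^{-2n}$. Together these matchings contribute at most $1$ to $|S(w)|$.

Classify the other matchings by their exact sets of small edges. This gives $e^{o(n)}$ classes. In each class those edges are fixed, and the remaining edges form an arbitrary perfect matching of a graph without small edges.

*Expansion.* Put $\gamma=n^{-1/3}$. Call a block with $s$ rows and $s$ columns *expanding* if every nonempty proper set $X$ of its rows has a neighborhood $N(X)$ with

$$|N(X)|>|X|+\gamma\min(|X|,s-|X|).$$

Suppose $X$ violates this, and let $k=|N(X)|-|X|$. If $k<0$, the class is empty. Otherwise each perfect matching has exactly $k$ edges between $N(X)$ and the rows outside $X$. Fix them, in at most $n^{2k}$ ways. The block then splits into blocks with $|X|$ and $s-|X|-k$ rows.

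Repeat until every block is expanding. Since

$$x\log_2x+y\log_2y+\min(x,y)\le(x+y)\log_2(x+y),$$

induction shows that a block with $s$ rows produces at most $n^{2\gamma s\log_2s}$ classes. The total number of classes is still $e^{o(n)}$. Let $v$ be $w$ on one class and zero elsewhere, with the class chosen to maximize $|S(v)|$. This is a product function, and the first assertion holds.

In an expanding block of this class, consider a matching that misses exactly one row $i$ and one column $j$. It has an augmenting path of length $O(\gamma^{-1}\log n)$. Indeed, start with $X_0=\{i\}$. While $j\notin N(X_t)$, let $X_{t+1}$ consist of $i$ and the rows matched to $N(X_t)$. Then $|X_{t+1}|=|N(X_t)|+1$, so expansion stops the process within $O(\gamma^{-1}\log n)$ steps.

*Switching.* Let $\sigma,\tau$ belong to the class, with $v(\sigma)\le1<v(\tau)$. List the rows along the cycles of $\tau^{-1}\sigma$. Start each cycle at its least row, and order the cycles by their least rows. For an initial segment $Y$, let $\sigma_Y$ agree with $\tau$ on $Y$ and with $\sigma$ elsewhere. Let $\tau_Y$ make the opposite choices.

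Give any such map $\psi$ the weight $M\prod_iT_{i,\psi(i)}$. The product of the two weights is always $v(\sigma)v(\tau)$. Adding one row to $Y$ changes each logarithmic weight by at most $n^{1/3}$. Choose $Y$ so that the logarithmic weight of $\sigma_Y$ has absolute value at most $n^{1/3}$.

Each of $\sigma_Y,\tau_Y$ has at most one repeated column and one missing column, lying in the same block. Release one of the two conflicting rows and augment. This changes $O(n^{1/3}\log n)$ rows and gives permutations $\sigma',\tau'$ in the class with

$$v(\sigma')=e^{o(n)},\qquad v(\sigma')v(\tau')=e^{o(n)}v(\sigma)v(\tau).$$

Given $(\sigma',\tau')$, there are $e^{o(n)}$ possibilities for $(\sigma_Y,\tau_Y)$. The union of the graphs of $\sigma_Y$ and $\tau_Y$ is the union of those of $\sigma$ and $\tau$. So $Y$, and hence $(\sigma,\tau)$, is determined by $|Y|$ and the direction of one cycle.

There are at most $e^{o(n)}\Phi(w)$ possibilities for $\sigma'$, since each contributes at least $e^{-o(n)}$ to $\Phi(w)$. Summing over $(\sigma,\tau)$ gives

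$$Z_-(\beta)Z_+(\beta)\le e^{o(n)}\Phi(w)\big(Z_-(\beta)+Z_+(\beta)\big),$$

and the second assertion follows. ∎

**Proposition 4.2.** *If a sequence of product functions satisfies $|S(w)|\ge e^{n-o(n)}$ and $\Phi(w)\le e^{o(n)}|S(w)|$, then $w\le1$ for all large $n$.*

*Proof.* Abbreviate $S=|S(w)|$ and $\Phi=\Phi(w)$. Suppose that $\max w>1$ along a subsequence. Then $1<\max w\le\Phi\le e^{o(n)}n!\le n^n$, so Lemma 4.1 supplies $v$.

Put $\beta_0=2-n^{-2}$. For $0\le x\le1$ we have $x^{\beta_0}\le2x^2+n^{-n}$. Therefore

$$\sum_\sigma\min(w(\sigma)^{\beta_0},1)\le3\Phi.\tag{5}$$

If $Z_-(\beta_0)\ge Z_+(\beta_0)$, take $\beta=\beta_0$. Otherwise, if $Z_-(1)\le Z_+(1)$, take $\beta=1$. In the remaining case, take $\beta\in(1,\beta_0)$ with $Z_-(\beta)=Z_+(\beta)$. In these three cases respectively, (5), the bound $Z_+(1)\le\Phi$, and Lemma 4.1 give $\sum v^\beta\le e^{o(n)}\Phi$.

Write $v^\beta=Cw_Q$ with $Q$ doubly stochastic. Lemma 3.1 yields

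$$e^{-o(n)}S^2\le C\le e^{n-\|Q\|^2/2+o(n)}S.$$

Since $S\ge e^{n-o(n)}$, it follows that

$$\Phi\le e^{n+o(n)},\qquad C=e^{2n+o(n)},\qquad\|Q\|^2=o(n).$$

The arithmetic–geometric mean inequality gives $v^\beta\le C(\|Q\|^2/n)^{n/2}<1$. Thus $Z_+=0$ and $\beta=\beta_0$.

It remains to exclude a large value of $w$ outside the support of $v$. Write $w^{\beta_0}=w_B=C'w_P$ with $P$ doubly stochastic. By (1) and (5),

$$\max w_B\le C'\le e^n(3\Phi+\Phi^2)\le e^{4n}.$$

Call a position *heavy* if $P_{ij}\ge e^{-8}$. There are at most $e^8n$ heavy positions. A permutation with $w>1$ has $w_P>e^{-4n}$, so it uses more than $n/2$ of them.

Multiply the entries of $B$ in heavy positions by $e^{-8}$, obtaining $B'$. Then $w_{B'}\le\min(w^{\beta_0},1)$. By (1) and (5), every doubly stochastic $X$ satisfies

$$\mathcal E_{B'}(X)\le n+\log(3\Phi)\le2n+o(n).\tag{6}$$

Writing $Q$ as a convex combination of permutation matrices shows that $\mathcal E_B(Q)=\log C$. By Cauchy–Schwarz, $Q$ has mass $o(n)$ on any set of $O(n)$ positions. Hence $\mathcal E_{B'}(Q)=2n+o(n)$.

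Let $\Pi$ be the matrix of a permutation $\tau$ with $w(\tau)>1$. Then $\mathcal E_{B'}(\Pi)\ge-8n$. For $t=e^{-11}$ and $X=(1-t)Q+t\Pi$,

$$\mathcal E_{B'}(X)=(1-t)\mathcal E_{B'}(Q)+t\mathcal E_{B'}(\Pi)+(1-t)\sum Q_{ij}\log\frac{Q_{ij}}{X_{ij}}-t\sum_i\log X_{i,\tau(i)}.$$

The third term is nonnegative. Jensen's inequality bounds the fourth below by $-tn\log(t+o(1))$. So

$$\mathcal E_{B'}(X)\ge2(1-t)n-8tn+11tn-o(n)=2n+tn-o(n),$$

contrary to (6). ∎

## 5 From extremal matrices to likelihood maximizers

*Proof of Theorem 1.1(i) and (ii).* Exchanging two rows interchanges $a$ and $b$, so assume $\epsilon=(a-b)/(a+b)\in(0,1)$. For any positive function $f$, put

$$L(f)=\epsilon\sum_\sigma\operatorname{sgn}(\sigma)\log f(\sigma)-\sum_\sigma\phi(f(\sigma)).$$

If $f=n!\,p$ for a distribution $p$, then $\ell(p)-\ell(\text{uniform})=\frac{a+b}2L(f)$. Rescaling an arbitrary $f$ to have sum $n!$ does not decrease $L$.

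Since $\phi(1+x)\le x^2/2$ for $x\ge0$,

$$L(1+cw_T)\ge\epsilon c\det(T)-c^2\operatorname{per}(T\circ T)\qquad(c\ge0).$$

Choose an extremal $T$ with positive determinant and optimize $c$. The maximum of $L$ over the model is then seen to be at least $\epsilon^2\Lambda_n/4$.

Now let $p$ be a global maximizer, which necessarily has full support. Write $f=n!\,p=f_1+\dots+f_r$ for a given decomposition into weighted components. Set $g=\sum_k\min(f_k,2)$ and $E=\sum\phi(f)$. We have $\min(f,2)\le g\le f$ and $f\ge2\log f$. Together these give

$$|g-1-\log f|\le\phi(f).$$

Let $w=w_T$ be a summand maximizing $S=|S(w)|$. Then

$$\frac{\epsilon^2}4\Lambda_n\le L(f)\le rS-(1-\epsilon)E.\tag{7}$$

In particular, $S\ge n^{-O(1)}\Lambda_n$ and $E=O(nS)$.

Lemma 3.1 with $\beta=1$ gives $S\le2n\sqrt{e^nn!}$. Thus Lemma 3.2 applies, and $\Phi(w)\le n^{O(1)}S$. By Theorem 1.2, the hypotheses of Proposition 4.2 hold, so $w\le1$. Consequently $S^2=\rho(T)\Phi(w)$, and

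$$n^{-O(1)}\Lambda_n\le S\le n^{O(1)}\rho(T)\le n^{O(1)}\Lambda_n.\tag{8}$$

Equations (7) and (8) show that $\log G_{n,r}=\log\Lambda_n+O(\log n)$. This proves (i).

Write $w=cw_U$ with $U$ balanced. By (8) and Theorem 1.2, $U$ is plane-like and satisfies (4). Since $S=c|\det(U)|$, we have $c=e^{n+o(n)}$. Bounding the permanent by the product of the row sums gives $\operatorname{per}(U)\le n^{n/4}e^{o(n)}$. In the other direction, (1) and Jensen's inequality give

$$\log\operatorname{per}(U)\ge\mathcal E_U(U\circ U)-n\ge\frac n2\log\frac nF-n=\frac n4\log n-O(n).$$

The weight of this component is therefore $c\operatorname{per}(U)/n!=n^{-3n/4}e^{O(n)}$. ∎

## 6 Symmetry and the number of maximizers

A pair $g=(\pi,\pi')$ of permutations sends $U$ to $gU=(U_{\pi(i),\pi'(j)})$. We show that a nearly extremal matrix has few symmetries, even approximate ones.

**Lemma 6.1.** *Let a sequence of balanced matrices satisfy (4), and fix $c>0$. At most $n^{o(n)}$ pairs $g$ satisfy $\operatorname{per}(U\circ gU)\ge n^{-c}e^{-n}$.*

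*Proof.* The matrix $B=U\circ gU$ has row sums at most $1$, and $\|B\|^2\le F$. Put $k=\lceil n^{1/4}\rceil$. The entries exceeding $1/k$ have total at most $kF=o(n)$. In row $i$, let $b_i$ be their sum and $s_i$ the sum of the other entries.

The first part of the row is a nonnegative combination of coordinate vectors. The second is $1/k$ times a convex combination of zero-one vectors with at most $\lceil ks_i\rceil$ ones. Brégman's theorem [11] bounds the permanent of a zero-one matrix with row sums $d_i$ by $\prod(d_i!)^{1/d_i}$. Multilinearity and Stirling's formula therefore give

$$\operatorname{per}(B)\le\prod_i\big(b_i+s_i/e+o(1)\big)\le\Big(\frac{\langle U,gU\rangle}{en}+o(1)\Big)^n.$$

So every pair being counted has $\|U-gU\|^2=o(n)$, uniformly in $g$.

Fix a small $\delta>0$. Let $U_i$ be row $i$, and put $F_i=\sum_jU_{ij}^4$. For $i\ne i'$,

$$\langle U_i,U_{i'}\rangle^2\le\sqrt{F_iF_{i'}}+\sum_{j\ne j'}U_{ij}U_{ij'}U_{i'j}U_{i'j'}.$$

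Both $F$ and $W$ are $o(n)$. After discarding $o(n)$ rows, the remaining *good* rows thus have pairwise inner products at most $\delta^2/32$.

Choose each column independently with probability $\delta$. Chebyshev's inequality and $F=o(n)$ show that some outcome $Y$ has $|Y|\le2\delta n$ and $\sum_{j\in Y}U_{ij}^2\ge\delta/2$ for all but $o(n)$ rows.

Specify $\pi'$ on $Y$, in at most $n^{2\delta n}$ ways. Let $x_i$ have entry $U_{ij}$ in position $\pi'(j)$ for $j\in Y$, and zeros elsewhere. Then $\|x_i\|\le1$. For all but $o(n)$ indices $i$, the row $U_{\pi(i)}$ is good and $\langle x_i,U_{\pi(i)}\rangle\ge\delta/4$.

If $t$ good rows have inner product at least $\delta/4$ with $x_i$, summing them gives $t^2\delta^2/16\le t+t^2\delta^2/32$. Hence $t\le32/\delta^2$. Allowing for the exceptional indices, $\pi$ has at most $n^{2\delta n+o(n)}$ possibilities. The same holds for $\pi'$ by transposition. Let $\delta\to0$. ∎

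*Proof of Theorem 1.1(iii).* The group $A_n\times A_n$ permutes rows and columns, preserving the data and the model. Let $K$ be the stabilizer of a global maximizer $p$. Keep $f,w,U$ from Section 5 and $H$ from Lemma 3.2.

The function $h=\min(1,6n^4H)$ is $K$-invariant and dominates $w$. By Lemma 3.2, (7) and (8), its Euclidean norm satisfies

$$\|h\|^2\le n^{O(1)}E\le n^{O(1)}S\le n^{O(1)}\|w\|^2.$$

The last step uses $S^2\le\Lambda_n\|w\|^2$ and $\Lambda_n\le n^{O(1)}S$.

Let $\bar w$ be the average of $gw$ over $K$. Then $\langle\bar w,h\rangle=\langle w,h\rangle\ge\|w\|^2$. By Cauchy–Schwarz,

$$\frac1{|K|}\sum_{g\in K}\frac{\operatorname{per}(U\circ gU)}{\operatorname{per}(U\circ U)}=\frac{\|\bar w\|^2}{\|w\|^2}\ge n^{-O(1)}.$$

Each ratio in the sum is at most $1$, and $\operatorname{per}(U\circ U)\ge e^{-n}$. So a proportion $n^{-O(1)}$ of $K$ satisfies the hypothesis of Lemma 6.1. Therefore $|K|\le n^{o(n)}$. The orbit of $p$ contains $(n!/2)^2/|K|=(n!)^{2-o(1)}$ global maximizers. ∎

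## 7 Many components and limitations

The term $-\frac32\sqrt n$ comes from nonnegativity, and it disappears when there are enough components to imitate negative entries.

**Proposition 7.1.** *For large orders $n$ of Hadamard matrices and $r\ge n^2+n+1$, we have $G_{n,r}\ge ce^n/\sqrt n$, where $c>0$ depends only on $a,b$.*

*Proof.* Let $Y$ be a Hadamard matrix. For $0\le j\le n$, put $t_j=-1+2j/n$ and $V_j=(J+t_jY)/2$. The entries of $V_j$ lie in $[0,1]$. Extracting the leading coefficient of $w_{(J+tY)/2}$ by interpolation gives

$$w_Y=\sum_jc_jw_{V_j},\qquad\sum_j|c_j|=\frac{2^nn^n}{n!}\le(2e)^n.$$

By telescoping, each $1-w_{V_j}$ is a sum of $n$ product functions. Hence, for $|\lambda|\le(2e)^{-n}$, the function $1+\lambda w_Y$ is a sum of at most $n(n+1)+1$ product functions. Since $\phi(1+x)\le x^2$ for $|x|\le\frac12$,

$$L(1+\lambda w_Y)\ge\epsilon\lambda\det(Y)-2\lambda^2n!.$$

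The choice $\lambda=\epsilon\det(Y)/(4\,n!)$ is admissible for large $n$ and gives $\epsilon^2n^n/(8\,n!)$. ∎

We have not located the transition between linearly and quadratically many components, and the constant $1/30$ is not optimized. Our results are asymptotic, with $a,b$ fixed. An asymptotic plane is defined by its intersection counts, and we do not prove that it is close to an actual projective plane. It remains open whether, for large prime powers $q$, a plane of order $q$ attains $\Lambda_{q^2+q+1}$ exactly.
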